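# Isoperimetry of the Unadjusted Langevin Algorithm: a Kannan–Lovász–Simonovits bound, up to a logarithm, beyond log-concave laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex potential on $\mathbb R^d$ with $L$-Lipschitz gradient, the laws produced by the Unadjusted Langevin Algorithm need not be log-concave. We prove that they still obey the Kannan–Lovász–Simonovits bound up to a logarithm. For every step $0<h<2/L$, the Poincaré constant of the invariant law $\mu_h$ is at most $C\log(ed)$ times the largest eigenvalue $\lambda_h$ of its covariance. Hence the relaxation time is $\lambda_h/h$ up to the same factor, and the entropy relative to $\mu_h$ decays at an explicit exponential rate from any starting point. More generally, consider a chain that alternates arbitrary 1-Lipschitz maps with isotropic Gaussian noise, started from a point or an isotropic Gaussian. Its Poincaré constant never exceeds $C\log(ed)$ times the largest covariance eigenvalue seen so far. The proof uses neither log-concavity nor reversibility.

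## 1 Introduction

**Motivation:** Let $U:\mathbb R^d\to\mathbb R$ be convex, with $\nabla U$ $L$-Lipschitz and $e^{-U}$ integrable, and let $\mu\propto e^{-U}$. The Unadjusted Langevin Algorithm (ULA) is
$$\theta_{k}=\theta_{k-1}-h\nabla U(\theta_{k-1})+\sqrt{2h}\,\xi_{k},\tag{1}$$
where the $\xi_k$ are independent standard Gaussian vectors. For $0<h<2/L$ it has a unique invariant law $\mu_h$. When $U$ is not strongly convex, which quantity governs the speed of (1)?

For the Langevin diffusion, the Kannan–Lovász–Simonovits (KLS) conjecture [KLS] gives the answer. The slowest observables are essentially linear, so the relaxation time is comparable to the largest eigenvalue of the covariance of $\mu$. We ask whether this is true of the algorithm itself.

**State of the art:** Most analyses of (1) compare its law with $\mu$; see [DMM, VW, PW]. This forces $h$ to vanish as $d$ grows. For a standard Gaussian target, $\mu_h$ and $\mu$ are already asymptotically singular when $h\sqrt d\to\infty$.

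Our starting point is the paper [S], which treats potentials with $\nabla^2U\succeq \mathfrak c\,U^{-r}I$. It combines three ingredients: a Poincaré constant of order $d^{(1+r)^2}$ for $\mu$, a weak log-Sobolev inequality, and a bound on the densities of the iterates that is uniform in time. The last one costs a factor $d^{1/(1-r)}$, and [S] asks whether the iterates can be controlled at a logarithmic cost.

Less is known at a fixed step. Vempala and Wibisono [VW] prove a log-Sobolev inequality for $\mu_h$ under strong convexity, and otherwise take the isoperimetry of $\mu_h$ as an assumption. For convex $U$, Altschuler and Talwar prove that $\mu_h$ has sub-exponential tails [AT2]. They also bound the mixing time of the projected chain through the squared diameter of the domain [AT1].

For log-concave measures, Klartag [K] proved the KLS bound on the Poincaré constant up to a factor $\log d$. Bizeul, Klartag and Lehec [BKL] recently removed this factor, using a criterion of Song and Zhang. Both proofs apply stochastic localization to a log-concave density. They do not cover $\mu_h$, which can fail to be log-concave even in dimension one (Section 5).

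**Our framework:** We keep a single property of (1): the map $\theta\mapsto\theta-h\nabla U(\theta)$ is 1-Lipschitz. We therefore study
$$\theta_k=\Phi_k(\theta_{k-1})+\sqrt{t_k}\,\xi_k,\tag{2}$$
with arbitrary deterministic 1-Lipschitz maps $\Phi_k$ and variances $t_k>0$.

**Our contribution:** Suppose (2) is started from a point, an isotropic Gaussian or an invariant law, and that its covariance stays below $\lambda I$. We prove that its Poincaré constant stays below $C\lambda\log(ed)$. This controls the iterates uniformly in time, at a logarithmic cost and with no positive curvature. The control is isoperimetric, whereas the one considered in [S] is pointwise.

As a consequence, we determine the relaxation time of ULA up to a logarithm at every step $h<2/L$. We also extend Klartag's bound to non-reversible diffusions with Lipschitz monotone drift. We do not know whether the logarithm can be removed in this generality.

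**Structure of the paper:** Section 2 states the results. Section 3 proves them, assuming Proposition 5. Section 4 derives that proposition from a modified weak log-Sobolev inequality. Section 5 gives two examples. The appendices treat invariant laws and the corollaries.

## 2 Assumptions and main results

Throughout, $C$ and $c$ are positive universal constants, $\gamma_t=\mathcal N(0,tI)$ and $m(f)=\int f\,dm$. We write $\|\cdot\|$ for the operator norm, $H$ for relative entropy and $W_2$ for the quadratic Wasserstein distance.

For a probability measure $m$ with finite second moment, let $\mathcal E_m(f)=m(|\nabla f|^2)$. We denote by $C_P(m)$ the least $K$ such that
$$\operatorname{Var}_m(f)\le K\,\mathcal E_m(f)$$
for all $C^1$ functions $f$ with bounded gradient. This is the reciprocal of the convention in [S]. Linear functions give $C_P(m)\ge\|\operatorname{Cov}m\|$. By mollification, a 1-Lipschitz push-forward does not increase $C_P$, and the inequality extends to all Lipschitz $f$ when $m$ has a density.

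### 2.1 Main assumption

**Hypothesis $\mathcal H_{\rm NE}$ (non-expansive flow):** $(m_k)_{k\le n}$ is a family of probability measures on $\mathbb R^d$, indexed by all integers $k\le n$, such that:

a) $m_k=\big((\Phi_k)_\#m_{k-1}\big)*\gamma_{t_k}$, with $\Phi_k$ 1-Lipschitz and $t_k>0$;

b) $\sum_{k\le n}t_k=\infty$;

c) $\lambda:=\sup_{k\le n}\|\operatorname{Cov}m_k\|<\infty$.

For $j<k$, let $P_{j,k}$ be the transition kernel of (2) and let $\tau_{j,k}=t_{j+1}+\dots+t_k$. We also set
$$D=\lambda^{-1}\sup_{k\le n}\operatorname{tr}\operatorname{Cov}m_k\in[1,d].$$
Note that $t_k\le\lambda$. The hypothesis covers the following situations.

- **A finite run.** If $\theta_0\sim\mathcal N(x,\sigma^2I)$, put $\Phi_k\equiv x$ and $t_k=\sigma^2$ for $k\le0$. Then $\lambda=\max_{0\le k\le n}\|\operatorname{Cov}\theta_k\|$. If $\theta_0$ is deterministic, do the same from $\theta_1$.
- **An invariant law** $\pi$ with finite second moment: take $m_k=\pi$ for all $k$.
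- **Variants of ULA.** By cocoercivity, $I-h\nabla U$ is 1-Lipschitz for $h\le2/L$. Steps and potentials may change with $k$. Proximal maps and projections onto convex sets may be included in $\Phi_k$, provided the chain is observed just after the noise is added.

### 2.2 Isoperimetric result

**Theorem 1.** *Assume $\mathcal H_{\rm NE}$ and let $K=\sup_{k\le n}C_P(m_k)$.*

i) *We have $\lambda\le K\le C\lambda\log(eD)\le C\lambda\log(ed)$.*

ii) *For $j<k\le n$ and $f\in L^2(m_k)$,*
$$\operatorname{Var}_{m_j}(P_{j,k}f)\le\prod_{i=j+1}^k\Big(1+\frac{t_i}{K}\Big)^{-1}\operatorname{Var}_{m_k}(f).$$

iii) *For $k\le n$ and every Borel set $A$, the Minkowski boundary measure satisfies*
$$m_k^+(A)\ge \frac{c\,m_k(A)(1-m_k(A))}{\sqrt{\lambda\log(eD)}}.$$

### 2.3 Entropic convergence result

Let $P$ be the kernel of (1). Put $\lambda_h=\|\operatorname{Cov}\mu_h\|$, which is finite by Appendix A, and $K_h=C_P(\mu_h)$. The relaxation time $k_{\rm rel}$ is the least $k$ such that $\operatorname{Var}_{\mu_h}(P^kf)\le\frac12\operatorname{Var}_{\mu_h}(f)$ for all $f\in L^2(\mu_h)$.

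**Theorem 2.** *Let $U$ be convex, with $\nabla U$ $L$-Lipschitz and $e^{-U}$ integrable. Let $0<h<2/L$.*

i) $\lambda_h\le K_h\le C\lambda_h\log(ed)$.

ii) $\lambda_h/(4h)\le k_{\rm rel}\le K_h/h$.

iii) *Let $\theta_0=x$, let $m_k$ be the law of $\theta_k$, and put $R^2=\int|y-x|^2d\mu_h(y)$. For $0<\varepsilon<1$, we have $H(m_k|\mu_h)\le\chi^2(m_k|\mu_h)\le\varepsilon$ whenever*
$$kh\ge 2R\sqrt{K_h}+K_h\log(6/\varepsilon).$$

*The same holds for any chain (2) with $\Phi_k=\Phi$ and $t_k=2h$ that has an invariant law with finite second moment.*

Part iii) concerns convergence to $\mu_h$. The bias between $\mu_h$ and $\mu$ is a separate matter. The tools behind Theorem 1 also bound $K_h$ directly in terms of the target.

**Corollary 3.** *Let $U$ be as in Theorem 2 and let $h\le1/L$.*

i) $K_h\le C(1+hLd)^2\,C_P(\mu)$.

ii) *If $U$ is $C^2$ and positive, and $\nabla^2U\succeq\mathfrak c\,U^{-r}I$ with $\mathfrak c>0$ and $0\le r\le1$, then $K_h\le C\mathfrak c^{-1}(\min U+d)^r$.*

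Under the hypotheses of [S], where $\min U\lesssim d$, this gives $K_h\lesssim d^r$. The potential $U=d+|\theta|^2/(2d^r)$ shows that the exponent is optimal.

**Corollary 4.** *Let $b:\mathbb R^d\to\mathbb R^d$ be Lipschitz and monotone, that is, $\langle b(x)-b(y),x-y\rangle\ge0$. Let $d\vartheta_u=-b(\vartheta_u)du+\sqrt2\,dB_u$, with $\vartheta_0$ deterministic. Then*
$$C_P(\operatorname{law}\vartheta_T)\le C\log(ed)\sup_{u\le T}\|\operatorname{Cov}\vartheta_u\|.$$
*If also $\langle b(x),x\rangle\ge a|x|-a'$ for some $a,a'>0$, the invariant law $\pi$ satisfies $C_P(\pi)\le C\log(ed)\|\operatorname{Cov}\pi\|$.*

**State of the art comparison:**

| Work | Potential | Measure | Poincaré constant, up to constants |
|---|---|---|---|
| [VW] | $\mathfrak c$-strongly convex | $\mu_h$, $h\le1/L$ | $1/\mathfrak c$ |
| [S] | $\nabla^2U\succeq\mathfrak cU^{-r}I$, $\min U\lesssim d$ | $\mu$ | $d^{(1+r)^2}$ |
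| [BKL] | convex | $\mu$ | $\lVert\operatorname{Cov}\mu\rVert$ |
| Corollary 3 | as in [S] | $\mu_h$, $h\le1/L$ | $d^r$ |
| Theorem 2 | convex | $\mu_h$, $h<2/L$ | $\lambda_h\log(ed)$ |
| Theorem 1 | convex | every iterate | $\lambda\log(ed)$ |

Table 1: Poincaré constants for potentials with $L$-Lipschitz gradient.

The shifted-divergence method [FMTT, AT1] reaches $H(m_k|\mu_h)\le\varepsilon$ when $kh$ is of order $R^2/\varepsilon$. If $\lambda_h\asymp1$ and $R\asymp\sqrt d$, Theorem 2 lowers this horizon from $d/\varepsilon$ to $\sqrt{d\log(ed)}+\log(ed)\log(6/\varepsilon)$.

## 3 Proof of the main result

We rely on the following proposition, proved in Section 4. It is the analogue for (2) of E. Milman's theorem for log-concave measures [M].

**Proposition 5.** *Assume $\mathcal H_{\rm NE}$ and define $V$ by*
$$\sqrt V=\sup\{m_k(|f-m_k(f)|):k\le n,\ f\text{ 1-Lipschitz}\}.$$
*Then $\sup_{k\le n} C_P(m_k)\le C_0V$, with $C_0$ universal.*

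Here is the plan when $\lambda=1$. We join $m_j$ to a Dirac mass by a curve of measures. We run every point of the curve through (2), clipping its covariance before each addition of noise. Once the total noise variance reaches $\tau\asymp K\log(eD)$, the curve has become short. Meanwhile, the Poincaré constant of the point that began as a Dirac mass has grown only to order $\sqrt\tau$. This gives $K\lesssim\sqrt{K\log(eD)}$.

### 3.1 Four lemmas

In general, adding noise of variance $t$ can increase a Poincaré constant by $t$. The increase is much smaller when the covariance is small. This is akin to Courtade's stability estimate for convolutions [C] and to Klartag's improved Lichnerowicz inequality [K].

**Lemma 6.** *If $\operatorname{Cov}\rho\preceq I$, $C_P(\rho)\le \kappa$ and $\kappa\ge2t>0$, then $C_P(\rho*\gamma_t)\le \kappa+2t/\kappa$.*

*Proof.* The bilinear form
$$\mathcal B(f,g)=\kappa\,\rho(\langle\nabla f,\nabla g\rangle)-\operatorname{Cov}_\rho(f,g)$$
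is positive semidefinite. Let $\ell=\langle e,\cdot\rangle$ with $|e|=1$. Then $\mathcal B(\ell,\ell)\le\kappa$ and $\operatorname{Var}_\rho\ell\le1$, so Cauchy–Schwarz gives
$$\kappa\langle\rho(\nabla f),e\rangle=\mathcal B(f,\ell)+\operatorname{Cov}_\rho(f,\ell)\le\sqrt{\kappa\,\mathcal B(f,f)}+\sqrt{\operatorname{Var}_\rho f}.$$
Maximizing over $e$ and squaring,
$$t|\rho(\nabla f)|^2\le\frac{2t}\kappa\mathcal B(f,f)+\frac{2t}{\kappa^2}\operatorname{Var}_\rho f\le\mathcal B(f,f)+\frac{2t}\kappa\mathcal E_\rho(f).$$
This means that
$$\operatorname{Var}_\rho f+t|\rho(\nabla f)|^2\le(\kappa+2t/\kappa)\,\mathcal E_\rho(f).\tag{3}$$

Now let $Z\sim\gamma_t$ and $f_z=f(\cdot+z)$. The law of total variance and the Gaussian Poincaré inequality give
$$\operatorname{Var}_{\rho*\gamma_t}f=\mathbb E\operatorname{Var}_\rho f_Z+\operatorname{Var}\big(\rho(f_Z)\big)\le\mathbb E\big[\operatorname{Var}_\rho f_Z+t|\rho(\nabla f_Z)|^2\big].$$
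Apply (3) to each $f_Z$. □

The next lemma is a known bound on maximal correlation; see [KO].

**Lemma 7.** *Let $X\sim\rho$ and $Z\sim\gamma_t$ be independent, with $C_P(\rho)\le\kappa$. For $w\in L^2(\rho*\gamma_t)$, put $\bar w(x)=\mathbb Ew(x+Z)$. Then*
$$\operatorname{Var}\bar w(X)\le\frac\kappa{\kappa+t}\operatorname{Var}w(X+Z).$$

*Proof.* By density we may take $w$ bounded. Since $\nabla\bar w(x)=t^{-1}\mathbb E[Zw(x+Z)]$, Bessel's inequality gives $t|\nabla\bar w(x)|^2\le\operatorname{Var}w(x+Z)$. Hence
$$\operatorname{Var}\bar w(X)\le\frac\kappa t\big(\operatorname{Var}w(X+Z)-\operatorname{Var}\bar w(X)\big).\qquad\square$$

**Lemma 8.** *Let $(\rho^\alpha)_{\alpha\in[0,1]}$ be an $\ell$-Lipschitz curve for $W_2$. Suppose each $\rho^\alpha$ is centered and $C_P(\rho^\alpha)\le\kappa$. Then the curve $(\rho^\alpha*\gamma_t)$ is Lipschitz with constant $\ell\sqrt{\kappa/(\kappa+t)}$.*

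*Proof.* We use [AGS, Theorem 8.3.1]. It states that a weakly continuous curve of measures with finite second moments is $\ell$-Lipschitz for $W_2$ if and only if it solves
$$\partial_\alpha\rho^\alpha+\operatorname{div}(v_\alpha\rho^\alpha)=0$$
in distributions, for a Borel field with $\|v_\alpha\|_{L^2(\rho^\alpha)}\le\ell$ for a.e. $\alpha$.

Take such a field. By a cutoff argument, the equation can be tested against smooth functions with bounded gradient. Linear test functions show that $\rho^\alpha(v_\alpha)=0$ for a.e. $\alpha$.

Let $X\sim\rho^\alpha$ and $Z\sim\gamma_t$ be independent. The convolved curve solves the continuity equation with the field
$$w_\alpha(y)=\frac{(v_\alpha\rho^\alpha)*\gamma_t}{\rho^\alpha*\gamma_t}(y)=\mathbb E[v_\alpha(X)\mid X+Z=y].$$
This field is centered. Lemma 7, applied to each coordinate, gives
$$\mathbb E|w_\alpha(X+Z)|^2=\mathbb E\langle v_\alpha(X),\bar w_\alpha(X)\rangle\le\ell\sqrt{\frac{\kappa}{\kappa+t}}\,\big(\mathbb E|w_\alpha(X+Z)|^2\big)^{1/2}.$$
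The converse part of the quoted theorem concludes the proof. □

We now define the clipping. Let $\rho$ have mean $\bar x$ and covariance eigenvalues $c_i$. Let $A$ be the symmetric matrix with the same eigenvectors as the covariance and with eigenvalues $\max(1,c_i)^{-1/2}$. We write $\Pi\rho$ for the image of $\rho$ under $x\mapsto A(x-\bar x)$.

**Lemma 9.** *The measure $\Pi\rho$ is centered, with $\operatorname{Cov}\Pi\rho\preceq I$ and $C_P(\Pi\rho)\le C_P(\rho)$. The map $\Pi$ fixes centered measures with covariance at most $I$, and it is 1-Lipschitz for $W_2$.*

*Proof.* Only the last claim needs an argument. In $L^2(\Omega;\mathbb R^d)$, the set $\mathcal K=\{Y:\mathbb EY=0,\ \mathbb EYY^\top\preceq I\}$ is closed and convex. Let $X\sim\rho$, $X'=X-\bar x$ and $Y\in\mathcal K$. In the eigenbasis,
$$\mathbb E\langle X-AX',\,Y-AX'\rangle=\sum_{i:\,c_i>1}(1-c_i^{-1/2})\big(\mathbb E[X_i'Y_i]-\sqrt{c_i}\big)\le0.$$
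So $AX'$ is the metric projection of $X$ onto $\mathcal K$. Such projections are 1-Lipschitz. Apply this to an optimal coupling of two measures. □

### 3.2 Proof of Theorem 1

**Part i).** The lower bound is clear. By scaling, assume $\lambda=1$, so that $t_k\le1$. By composing each $\Phi_k$ with translations, assume every $m_k$ is centered.

A 1-Lipschitz function has variance at most $D$ under $m_k$. Thus $V\le D$, and $K<\infty$ by Proposition 5. Put $\Lambda=\log(eD)$. We may assume $K\ge10\Lambda$.

Fix $k\le n$. Choose $j<k$ such that $\tau=\tau_{j,k}$ satisfies $4K\Lambda\le\tau\le5K\Lambda$. For $\alpha\in[0,1]$, let $\rho_j^\alpha$ be the law of $\alpha X$, where $X\sim m_j$. Define
$$\rho_i^\alpha=\big(\Pi(\Phi_i)_\#\rho_{i-1}^\alpha\big)*\gamma_{t_i},\qquad j<i\le k.$$
The measure $(\Phi_i)_\#m_{i-1}$ is centered, with covariance $\operatorname{Cov}m_i-t_iI\preceq I$. It is therefore fixed by $\Pi$, and $\rho_i^1=m_i$ for all $i$.

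*Poincaré constants along the curve.* Suppose $C_P(\rho_{i-1}^\alpha)\le\kappa$ with $\kappa\ge2$. Lemmas 6 and 9 give
$$C_P(\rho_i^\alpha)\le\kappa+2t_i/\kappa\le\sqrt{\kappa^2+5t_i}.$$
We start from $\kappa=K$ for general $\alpha$, and from $\kappa=2$ for $\alpha=0$. This yields
$$C_P(\rho_i^\alpha)\le\sqrt{K^2+25K\Lambda}\le2K,\qquad C_P(\rho_k^0)\le\sqrt{4+25K\Lambda}\le6\sqrt{K\Lambda}.\tag{4}$$

*Length of the curve.* The curve $\alpha\mapsto\rho_j^\alpha$ is $\sqrt D$-Lipschitz. Neither $(\Phi_i)_\#$ nor $\Pi$ increases its Lipschitz constant. By (4), Lemma 8 applies to each convolution with $\kappa=2K$. Since $\log(1+x)\ge x/2$ on $[0,1]$,
$$W_2^2(\rho_k^0,m_k)\le D\prod_{i=j+1}^k\Big(1+\frac{t_i}{2K}\Big)^{-1}\le De^{-\tau/(4K)}\le1.$$

*Conclusion.* For every 1-Lipschitz $f$,
$$\sqrt{\operatorname{Var}_{m_k}f}\le\sqrt{\operatorname{Var}_{\rho_k^0}f}+W_2(\rho_k^0,m_k)\le\big(6\sqrt{K\Lambda}\big)^{1/2}+1.$$
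As $k$ was arbitrary, $V\le14\sqrt{K\Lambda}$. Proposition 5 now gives $K\le14C_0\sqrt{K\Lambda}$, so $K\le196\,C_0^2\Lambda$.

**Part ii).** Apply Lemma 7 at each step, with $\rho=(\Phi_i)_\#m_{i-1}$ and $\kappa=K$.

**Part iii).** We follow Ledoux's semigroup argument; see [L]. Since $t_i\le K$, we can choose $j$ with $K\le\tau_{j,k}\le2K$. The product in ii) is then at most $1/2$. Let $Q=P_{j,k}$, and let $g$ be Lipschitz with $0\le g\le1$. Part ii) and Lemma 10 b) below give
$$\tfrac12\operatorname{Var}_{m_k}g\le\int\operatorname{Var}_{Q(x,\cdot)}(g)\,dm_j(x)\le\int Q|g-Qg(x)|(x)\,dm_j(x)\le2\sqrt{2K}\,m_k(|\nabla g|).$$
Take $g=(1-\operatorname{dist}(\cdot,A)/\delta)_+$, let $\delta\to0$, and use i). □

### 3.3 Proof of Theorem 2

Part i) is Theorem 1 for the constant family $m_k=\mu_h$. Since $2h\le K_h$, Theorem 1 ii) gives
$$\operatorname{Var}_{\mu_h}(P^kf)\le(1+2h/K_h)^{-k}\operatorname{Var}_{\mu_h}f\le e^{-kh/K_h}\operatorname{Var}_{\mu_h}f.\tag{5}$$
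The first inequality shows that $k_{\rm rel}\le\lceil K_h/(2h)\rceil\le K_h/h$.

For the lower bound, let $f$ be a 1-Lipschitz linear function with variance $\lambda_h$. By Lemma 10 b), its variance under each $P^k(x,\cdot)$ is at most $2hk$. The law of total variance gives $\lambda_h\le\lambda_h/2+2hk_{\rm rel}$. This proves ii).

For iii), the ball of radius $\sqrt2R$ about $x$ has $\mu_h$-measure at least $1/2$. Apply Lemma 10 c) with $p=2$, between $x$ and each point of this ball, and average. We obtain
$$(P^jf(x))^2\le2e^{R^2/(hj)}\mu_h(f^2).$$
Take $f=P^{k-j}g$ with $\mu_h(g)=0$ and $\mu_h(g^2)=1$, and use (5). The supremum over such $g$ gives
$$\chi^2(m_k|\mu_h)\le2\exp\Big(\frac{R^2}{hj}-\frac{h(k-j)}{K_h}\Big).$$
Choose $j=\lceil R\sqrt{K_h}/h\rceil$. The right-hand side is then at most $2e^{1/2}\varepsilon/6\le\varepsilon$. □

## 4 Modified Weak Log-Sobolev Inequality under $\mathcal H_{\rm NE}$

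Milman's proof [M] uses the concavity of the isoperimetric profile, which is not available here. We use kernel estimates instead, in the spirit of [L]. They lead to a weak log-Sobolev inequality of the type studied in [CGG] and used in [S].

### 4.1 Functional inequalities for the kernels

The next lemma is standard. Part c) is a discrete form of Wang's Harnack inequality [W], proved by the shifting argument of [FMTT].

**Lemma 10.** *Let $Q=P_{j,k}$ and $\tau=\tau_{j,k}$.*

a) *If $f$ is 1-Lipschitz, so is $Qf$.*

b) *Let $\nu=Q(x,\cdot)$. For Lipschitz $g$,*
$$\operatorname{Ent}_\nu(g^2)\le2\tau\,\mathcal E_\nu(g),\qquad \nu(|g-\nu(g)|)\le2\sqrt\tau\,\nu(|\nabla g|).$$
*For 1-Lipschitz $f$ and real $u$, we have $\nu(e^{uf})\le e^{u\nu(f)+u^2\tau/2}$. In particular, $\operatorname{Var}_\nu f\le\tau$.*

c) *For $f\ge0$ and $p>1$,*
$$Qf(y)\le\big(Q(f^p)(x)\big)^{1/p}\exp\frac{|x-y|^2}{2(p-1)\tau}.$$

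d) *If $0\le f\le1$ and $f$ is not a.e. zero, then $\sqrt{\log(1/Qf)}$ is $(2\tau)^{-1/2}$-Lipschitz.*

*Proof.* For a), drive two copies of (2) by the same noise.

For b), Cauchy–Schwarz shows that $\theta_k$ is a $\sqrt\tau$-Lipschitz function of $(\xi_{j+1},\dots,\xi_k)$. The claims then follow from their Gaussian versions [BGL].

For c), let $(X_i)$ follow (2) from $X_j=x$. Define $Y_j=y$ and
$$Y_i=\Phi_i(Y_{i-1})+\sqrt{t_i}\,(\xi_i+a_i).$$
Here the shift $\sqrt{t_i}\,a_i$ moves $\Phi_i(Y_{i-1})$ towards $\Phi_i(X_{i-1})$ by the distance $t_i|x-y|/\tau$, or all the way if that is shorter. Then $Y_k=X_k$ and $\sum|a_i|^2\le|x-y|^2/\tau$.

The $a_i$ are predictable and bounded. Under the density $M=\exp(-\sum\langle a_i,\xi_i\rangle-\frac12\sum|a_i|^2)$, the process $(Y_i)$ therefore follows (2) from $y$. Hence $Qf(y)=\mathbb E[Mf(X_k)]$. Moreover, $\mathbb EM^q\le\exp(q(q-1)|x-y|^2/(2\tau))$ for $q>1$. Hölder's inequality with $q=p/(p-1)$ gives c).

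For d), let $u=\sqrt{\log(1/Qf)}$ and $\delta=|x-y|/\sqrt{2\tau}>0$. Since $f^p\le f$, part c) gives $u(y)^2\ge u(x)^2/p-\delta^2/(p-1)$. If $u(x)>\delta$, the choice $p=u(x)/(u(x)-\delta)$ gives $u(y)\ge u(x)-\delta$. Otherwise this bound is trivial. □

### 4.2 Preliminary result

For the rest of this section, rescale so that $V=1$. Jensen's inequality for a coordinate function gives $\sqrt{2t_k/\pi}\le1$, so $t_k\le2$. Therefore,
$$\text{for every }k\le n\text{ and }T>0,\text{ there is }j<k\text{ with }T\le\tau_{j,k}\le T+2.\tag{6}$$

**Lemma 11.** *There is a universal $c_1>0$ such that $m_k(e^{\phi-m_k(\phi)})\le e^{1/4}$ for all $k\le n$ and all $c_1$-Lipschitz $\phi$.*

*Proof.* Let $a\ge3$ be a large universal constant, and write $d_A=\operatorname{dist}(\cdot,A)$. Define
$$M(R)=\sup\big\{m_k\big(e^{(d_A\wedge R)/a}\big):k\le n,\ A\text{ closed},\ m_k(A)\ge\tfrac12\big\}.$$
For such a set $A$, we have $\frac12m_k(d_A)\le m_k(|d_A-m_k(d_A)|)\le1$. Markov's inequality gives
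$$M(R)\le e^{R/(2a)}+\frac4Re^{R/a}=o(e^{R/a})\qquad(R\to\infty).\tag{7}$$

Fix $k$ and $A$, and put $f=d_A\wedge R$. Choose $j$ by (6) with $T=a^2$, and let $Q=P_{j,k}$. Since $m_j(Qf)\le2$, the closed set $B=\{Qf\le4\}$ satisfies $m_j(B)\ge\frac12$.

On $B$, Lemma 10 b) gives $Q(f^4)\le Ca^4$. By Hölder's inequality,
$$Q(f^2)\le(Qf)^{2/3}\big(Q(f^4)\big)^{1/3}\le Ca^{4/3}\quad\text{on }B.$$
Lemma 10 c) with $p=2$ then gives $Qf\le Ca^{2/3}$ on $\{d_B\le a\}$. We fix $a$ so large that this is at most $a/8$. Since $Qf$ is 1-Lipschitz,
$$Qf\le a/8+(d_B-a)_+\quad\text{on }\mathbb R^d.$$

We have $\tau_{j,k}/(2a^2)\le5/8$, so Lemma 10 b) yields $Qe^{f/a}\le\exp\big(\frac34+(d_B/a-1)_+\big)$. Also $Qe^{f/a}\le e^{R/a}$. Combining these two bounds,
$$Qe^{f/a}\le e^{3/4}+e^{-1/4}\exp\frac{d_B\wedge(R+a/4)}a.$$
Integrating against $m_j$ gives
$$M(R)\le e^{3/4}+e^{-1/4}M(R+a/4).$$
Iterate this $N$ times. By (7), the remainder $e^{-N/4}M(R+Na/4)$ tends to zero. Hence $M(R)\le e^{3/4}/(1-e^{-1/4})\le10$ for every $R$.

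Now let $g$ be 1-Lipschitz with median $g_0$. Apply the last bound to the sets $\{g\le g_0\}$ and $\{g\ge g_0\}$, and let $R\to\infty$. This gives $m_k(e^{|g-g_0|/a})\le20$. Since $|g_0-m_k(g)|\le2$, we get $m_k(e^{|g-m_k(g)|/a})\le e^4$. By Jensen's inequality, $c_1=1/(16a)$ works. □

### 4.3 The modified inequality

**Proposition 12.** *Assume $\mathcal H_{\rm NE}$ and $V=1$. For $k\le n$, $0<s\le\frac12$ and Lipschitz $g$ with $0\le g\le1$,*
$$\operatorname{Ent}_{m_k}(g^2)\le C\log(1/s)\,\mathcal E_{m_k}(g)+\tfrac14m_k(g^2)+2s.$$

*Proof.* We may assume $\alpha=m_k(g^2)>0$. Choose $j$ by (6) with $T=8c_1^{-2}\log(1/s)$. Let $Q=P_{j,k}$ and $F=\max(Q(g^2),s)$.

By Lemma 10 d), the function $2\log F$ is Lipschitz with constant at most $\sqrt{8\log(1/s)/T}=c_1$. Lemma 11 and Jensen's inequality give
$$m_j(F^2)\le e^{1/4}e^{2m_j(\log F)}\le e^{1/4}(\alpha+s)^2.$$
Jensen's inequality for the probability measure $\alpha^{-1}Q(g^2)\,m_j$ then gives
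$$\operatorname{Ent}_{m_j}(Q(g^2))\le\alpha\log\frac{m_j(F^2)}{\alpha^2}\le\frac\alpha4+2s.$$
Finally, the chain rule for entropy and Lemma 10 b) give
$$\operatorname{Ent}_{m_k}(g^2)\le2(T+2)\,\mathcal E_{m_k}(g)+\operatorname{Ent}_{m_j}(Q(g^2)).\qquad\square$$

### 4.4 Proof of Proposition 5

Write $m=m_k$. We use the measure–capacity method, as in [CGG].

**A measure–capacity inequality:** Let $g$ be Lipschitz with $0\le g\le1$. Suppose that $p=m(g>0)\in(0,\frac12]$ and $m(g=1)\ge p/8$.

Then $\alpha=m(g^2)\ge p/8$, and Jensen's inequality gives $\operatorname{Ent}_m(g^2)\ge\alpha\log(1/p)$. Proposition 12 with $s=\alpha/24$ yields
$$\alpha\big(\log(1/p)-\tfrac13\big)\le C\log(192/p)\,\mathcal E_m(g).$$
Since $\log(1/p)\ge\log2>\frac23$, it follows that
$$p\le C\,\mathcal E_m(g).\tag{8}$$

**Truncation:** Let $f\ge0$ be Lipschitz with $m(f>0)\le\frac12$. For $i\in\mathbb Z$, put
$$p_i=m(f>2^i),\qquad g_i=\min\big(1,(2^{-i}f-1)_+\big),\qquad S=\sum_i4^ip_i.$$
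Then $\frac14m(f^2)\le S\le\frac43m(f^2)<\infty$.

For each $i$, either $p_{i+1}\le p_i/8$, or (8) applies to $g_i$. In both cases $p_{i+1}\le p_i/8+C\mathcal E_m(g_i)$. Multiply by $4^{i+1}$ and sum:
$$S\le\frac S2+C\sum_i4^i\mathcal E_m(g_i)\le\frac S2+C\,\mathcal E_m(f).$$
Thus $m(f^2)\le C\mathcal E_m(f)$.

For a general Lipschitz $f$ with median $f_0$, apply this to $(f-f_0)_+$ and $(f-f_0)_-$. Adding the two bounds gives $\operatorname{Var}_mf\le C\mathcal E_m(f)$. □

## 5 Examples

### 5.1 The invariant law of ULA need not be log-concave

Take $d=L=h=1$ and the Huber potential with $U'(x)=\max(-a,\min(x,a))$. Then $\Phi(x)=\operatorname{sign}(x)(|x|-a)_+$. Consider the stationary chain, and put
$$S_n=\sqrt2\,(\xi_0+\dots+\xi_{-n+1})-(n-1)a.$$

Since $\Phi(x)\ge x-a$, we have $\theta_0\ge\Phi(\theta_{-n})+S_n$. The first term is symmetric and independent of $S_n$. Conversely, $\theta_0\le S_n$ for the least $n\ge1$ with $\theta_{-n}\le a$, which is finite by ergodicity. Hence
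$$\tfrac12\max_n\mathbb P(S_n\ge ay)\le\mu_h([ay,\infty))\le\sum_n\mathbb P(S_n\ge ay).$$
For $y>0$, Gaussian tail estimates give
$$-a^{-2}\log\mu_h([ay,\infty))\longrightarrow I(y)=\min_{n\ge1}\frac{(y+n-1)^2}{4n}\qquad(a\to\infty).$$
We have $I(2)=1$, $I(3)=2$ and $I(5/2)=49/32>3/2$. So $I$ is not convex, and $\mu_h$ is not log-concave for large $a$.

### 5.2 The supremum over the past is necessary

Let $\theta_0\sim\gamma_1$, $\Phi_1(x)=(1-\sqrt d/|x|)_+\,x$ and $t_1=d^{-2}$. The map $\Phi_1$ is a proximal map, so it is 1-Lipschitz.

As $d\to\infty$, $|\theta_1|$ converges in law, together with its second moment, to the positive part of a $\mathcal N(0,\frac12)$ variable. Thus $C_P(m_1)\ge c$. By rotation invariance, $\|\operatorname{Cov}m_1\|\le C/d$. The covariance at the last time alone can therefore underestimate the Poincaré constant by a factor of order $d$.

## A Invariant laws

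Consider (2) with $\Phi_k=\Phi$ and $t_k=2h$, where $h\le h_0$. Suppose that, for some $a,a'>0$,
$$|\Phi(x)|^2\le|x|^2-h(a|x|-a').\tag{9}$$
We have $\mathbb E_x|\theta_1|^4=|\Phi(x)|^4+4h(d+2)|\Phi(x)|^2+4h^2d(d+2)$. With (9), this gives
$$\mathbb E_x|\theta_1|^4\le|x|^4-h\big(\tfrac a2|x|^3-a''\big),$$
where $a''$ depends only on $a,a',d,h_0$. The Krylov–Bogolyubov argument yields an invariant law with third moment at most $2a''/a$. It is unique because the kernel has a positive density.

For ULA, place a minimizer of $U$ at the origin. Cocoercivity gives
$$|\Phi(x)|^2\le|x|^2-h(2-hL)\langle\nabla U(x),x\rangle.$$
Moreover $\langle\nabla U(x),x\rangle\ge U(x)-U(0)$, which grows at least linearly since $U$ is convex and $e^{-U}$ is integrable. So (9) holds for $h<2/L$.

## B Proofs of the corollaries

### B.1 Proof of Corollary 3

By Proposition 5, it suffices to bound $V$ for the constant family $\mu_h$.

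**i)** For $h\le1/L$ and $\rho$ with finite second moment, [DMM, Proposition 2] states that
$$2hH(\rho P|\mu)\le W_2^2(\rho,\mu)-W_2^2(\rho P,\mu)+2h^2Ld.$$
Taking $\rho=\mu_h$ gives $H(\mu_h|\mu)\le hLd$.

For 1-Lipschitz $f$, the Poincaré inequality implies $\mu\big(\exp(c|f-\mu(f)|/\sqrt{C_P(\mu)})\big)\le2$; see [BGL]. The variational formula for entropy then gives
$$\mu_h(|f-\mu(f)|)\le C\sqrt{C_P(\mu)}\,(1+hLd).$$
Replacing $\mu(f)$ by $\mu_h(f)$ costs at most a factor two.

**ii)** The argument is a discrete analogue of Veysseire's harmonic mean bound [V]. Put $\omega=\mathfrak cU^{-r}$, so that $\|\nabla\Phi\|\le1-h\omega$. For smooth 1-Lipschitz $f$,
$$|\nabla P^nf(x)|^2\le\mathbb E_x\exp\Big(-2h\sum_{i<n}\omega(\theta_i)\Big).$$
By Jensen's inequality and stationarity, $\mathcal E_{\mu_h}(P^nf)\le\mu_h(e^{-2hn\omega})$.

The Gaussian Poincaré inequality gives $\operatorname{Var}_{\mu_h}g-\operatorname{Var}_{\mu_h}(Pg)\le2h\,\mathcal E_{\mu_h}(g)$. Sum this over $g=P^nf$ and use (5):
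$$\operatorname{Var}_{\mu_h}f\le\mu_h\Big(\frac{2h}{1-e^{-2h\omega}}\Big)\le2h+\mathfrak c^{-1}\mu_h(U)^r.$$

It remains to bound $\mu_h(U)$. Place the minimizer at the origin. Stationarity of the second moment gives
$$2\mu_h(\langle\nabla U,x\rangle)=h\,\mu_h(|\nabla U|^2)+2d.$$
Convexity and smoothness give $\langle\nabla U,x\rangle\ge U-\min U+|\nabla U|^2/(2L)$. Hence $\mu_h(U)\le\min U+d$. Finally, $h\le1/L\le\mathfrak c^{-1}(\min U)^r$, so $V\le3\mathfrak c^{-1}(\min U+d)^r$. □

### B.2 Proof of Corollary 4

For small $h$, the resolvent $\Phi=(I+hb)^{-1}$ is well defined, and it is 1-Lipschitz by monotonicity. It satisfies $\Phi(x)=x-hb(x)+O(h^2(1+|x|))$. Run (2) with this map and $t_k=2h$, coupled to the diffusion with the same initial value. The usual Euler estimate gives
$$\max_{kh\le T}\mathbb E|\theta_k-\vartheta_{kh}|^2\le C_{T,b,d}\,h\,(1+\mathbb E|\theta_0|^2).\tag{10}$$
Covariances and Poincaré inequalities pass to $W_2$ limits. The first claim therefore follows from Theorem 1 with $h=T/N$ and $N\to\infty$.

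For the second claim, put $y=\Phi(x)$. Then $|x|^2\ge|y|^2+2h\langle b(y),y\rangle$, and $|y|\ge|x|/2-1$ for small $h$. So (9) holds with constants independent of $h$.

By Appendix A, the invariant laws $\pi_h$ have uniformly bounded third moments. They are thus relatively compact for $W_2$. By (10), any limit point along $h=1/N$ is invariant for the time-one kernel of the diffusion. That kernel has a positive density, so the limit is its unique invariant law $\pi$. Apply Theorem 1 to $\pi_h$ and let $h\to0$. □
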